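\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[THE BELLMAN EQUATION WITH COMMON NOISE]
{A SHORT PROOF OF THE BELLMAN EQUATION FOR CONVEX MEAN FIELD CONTROL
WITH COMMON NOISE}
\author{Claude}
\date{Autonomous unpublished manuscript}

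\begin{abstract}
We give a short, self-contained proof of the theorem of Bensoussan, Graber
and Yam \cite{BGY} that the value function of a mean field control problem
with common noise is the unique regular solution of its Bellman equation. As
in their work, the control is the drift, the noise coefficients are constant,
the costs have bounded continuous second derivatives, and lower bounds on
these derivatives make the total cost strongly convex in the control. For the
mean field costs, the lower bound is placed on the full Hessian of the lift.
This is the form used in the original proof, and an example shows that the
pointwise form printed there is not sufficient. An implicit function lemma
replaces all the forward-backward systems. We also recover the functional
derivatives of the value function and, for costs with bounded continuous third
derivatives, the master equation in gradient form.
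\end{abstract}

\maketitle

\section{INTRODUCTION}

In mean field control, a planner steers a population whose cost depends on its
distribution. When all agents feel a common noise, that distribution is
random, and the Bellman equation is of second order on the Wasserstein space.
The lifting of P.-L.~Lions, which replaces a measure by a random variable
having that law, turns it into an equation on a Hilbert space; see
\cite{CDLL,CD}.

The lifted equation can be treated in the viscosity sense, as in Pham and Wei
\cite{PW}. For convex problems, semiconcavity and semiconvexity estimates show
in addition that the value function has a Lipschitz gradient \cite{FSW,SW}.
A classical solution needs second derivatives as well. Classical solutions of
master equations under displacement convexity or monotonicity are constructed
in \cite{GM,GMMZ}.

The papers \cite{BY,BGY2,BTY} obtain classical solutions by solving the control
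problem directly in the Hilbert space, and Bensoussan, Graber and Yam
\cite{BGY} add the common noise. They describe the optimal control by a
forward-backward stochastic system and estimate its dependence on the initial
state and time. They then linearize it, pass to the limit in difference
quotients by weak compactness, and prove that the linearized system is
continuous in its data. An It\^o formula finally gives their main result,
\cite[Theorem 7.5]{BGY}. Differentiation of a forward-backward system is also
the method of the recent works \cite{Hu,LY} on related problems.

In this paper we prove that theorem without adjoint processes. We shift the
initial time to zero and charge a quadratic cost for the control after the
horizon. All initial times then share one space of controls, and
\[
V(X,t)=\min_v J(X,v,t)
\]
is a strongly convex minimization in which $t$ is only a parameter. The Hessian
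of $J$ is bounded and strongly continuous, though in general not continuous in
norm. These two properties survive products and the inversion of uniformly
coercive operators. They therefore pass to the Schur complement
\[
D_X^2V=J_{XX}-J_{Xv}J_{vv}^{-1}J_{vX},
\]
which gives at once the second derivative of $V$, its bound, and its continuity
in $(X,t)$. A Taylor expansion over one time step then yields both the Bellman
equation and uniqueness. Estimates in time are a consequence of the equation
and are not needed to prove it.

The result is Theorem \ref{thm}. Its hypotheses are in Section \ref{sec:ass},
where Remark \ref{rem:hyp} explains how the monotonicity assumption of
\cite{BGY} has to be read. Its proof consists of Sections \ref{sec:form} and
\ref{sec:calc} and Appendices \ref{appA} and \ref{appB}. Sections \ref{sec:fd}
and \ref{sec:master} are complements and are not used in it.

The ingredients have a history. The Schur complement formula is classical in
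parametric optimization \cite{BS}. The cost is treated as a function on the
Hilbert space of controls in linear quadratic theory \cite{SLY}, and second
derivatives of value functions are expressed through quadratic minimization
problems in \cite{KS} and in \cite{BGY} itself. From \cite{BGY} we also borrow
the convexity estimate, the observation that extra initial randomness does not
change the optimum, and the use of an independent Gaussian direction. The
verification argument is the usual one. What we contribute is the arrangement
that makes these elementary tools sufficient. No result of the works cited
above is used without proof.

\section{FORMALISM}\label{sec:form}

\subsection{WASSERSTEIN SPACE}

Let $\cP_2$ be the set of probability measures on $\R^n$ with finite second
moment, with the Wasserstein distance $W_2$. A \emph{label space} is a
countably generated probability space $S$. We put $\cH_S=L^2(S;\R^n)$ and write
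$\cL X$ for the law of $X\in\cH_S$. A function $g$ on $\cP_2$ has the
\emph{lift} $g(X)=g(\cL X)$. Inner products and norms in Hilbert spaces are
written $\ip{\cdot}{\cdot}$ and $\|\cdot\|$.

The space $\cH_m$ of \cite{BGY} corresponds to
$S=(\Omega\times\R^n,\mathbb P\otimes m)$, and the measure called $X\otimes m$
there is $\cL X$. Countable generation is no restriction, since we never handle
more than a sequence of random variables at a time.

\subsection{FUNCTIONALS}

A functional derivative of a continuous function $g:\cP_2\to\R$ satisfies
\begin{equation}\label{flat}
g(m')-g(m)=\int_0^1\!\!\int_{\R^n}\frac{dg}{d\nu}(m_\theta)(x)\,
d(m'-m)(x)\,d\theta,\qquad m_\theta=m+\theta(m'-m).
\end{equation}
We say that $g$ \emph{has gradient} $f$ if $f(m,x)=D\frac{dg}{d\nu}(m)(x)$
exists, is continuous, and is bounded by $C(1+|x|+W_2(m,\delta_0))$. For
$m=\cL X$ and $m'=\cL(X+Y)$, formula \eqref{flat} becomes
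\[
g(X+Y)-g(X)=\int_0^1\!\!\int_0^1\ip{f(m_\theta,X+rY)}{Y}\,dr\,d\theta .
\]
By dominated convergence, the lift has the G\^ateaux gradient
\begin{equation}\label{liftgrad}
D_Xg(X)=f(\cL X,X).
\end{equation}
We write $F\in\cC^2$ if $F$ has a gradient $f$, if $f$ has a derivative $Df$ in
$x$ and, componentwise, a gradient $k$ in $m$, and if the matrices
\[
Df(m,x)=D^2\frac{dF}{d\nu}(m)(x),\qquad
k(m,x,x^1)=DD_1\frac{d^2F}{d\nu^2}(m)(x,x^1)
\]
are bounded and continuous.

\subsection{REGULAR FUNCTIONS ON HILBERT SPACES}

Let $G(z,\theta)$ be a map between Hilbert spaces that depends on a parameter
$\theta$ in a metric space. We say that $G$ is $C^1_s$ if it is continuous, has
a uniformly bounded G\^ateaux derivative $G'$ in $z$, and
$(z,\theta)\mapsto G'(z,\theta)y$ is continuous for each $y$. Then $G$ is
Lipschitz in $z$, and
\begin{equation}\label{ftc}
G(z+y,\theta)-G(z,\theta)=\int_0^1G'(z+ry,\theta)y\,dr .
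\end{equation}
A real function is \emph{regular} if it is continuous and has a G\^ateaux
gradient in $z$ which is $C^1_s$. Its Hessian is self-adjoint, by Schwarz's
theorem. We shall use two rules.

\begin{itemize}
\item[(R1)] Sums and compositions of $C^1_s$ maps are $C^1_s$, and the chain
rule holds.
\item[(R2)] Let $\rho$ be a finite measure. If $G$ is $C^1_s$, so is
$z(\cdot)\mapsto G(z(\cdot),\theta)$ between the corresponding $L^2(\rho)$
spaces. If $g$ is regular, so is
$z(\cdot)\mapsto\int g(z(\cdot),\theta)\,d\rho$. Derivatives are computed
pointwise.
\end{itemize}

The first follows from \eqref{ftc}, because products of bounded, strongly
convergent sequences of operators converge strongly. The second is dominated
convergence. Indeed, derivatives and difference quotients of $G$ in the
direction $y(\cdot)$ are dominated by $C\|y(\cdot)\|$, and a sequence converging
in $L^2$ has a subsequence converging a.e.\ with an $L^2$ majorant.

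\begin{lemma}\label{lem:lift}
If $F\in\cC^2$, then $(x,X)\mapsto f(\cL X,x)$ is $C^1_s$ on $\R^n\times\cH_S$,
and the lift of $F$ is regular, with
\begin{equation}\label{hess}
D_X^2F(X)Y=Df(\cL X,X)Y+\int_Sk(\cL X,X,X(\iota))\,Y(\iota)\,d\iota .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{liftgrad}, the partial derivatives of $f(\cL X,x)$ are $Df(\cL X,x)$
and $Y\mapsto\int_Sk(\cL X,x,X)Y$. They are bounded and continuous, which is
the first claim. Apply (R2) to this map and compose with the bounded linear map
$X\mapsto(X(\cdot),X)\in L^2(S;\R^n\times\cH_S)$. This shows that
$D_XF(X)=f(\cL X,X)$ is $C^1_s$, with derivative \eqref{hess}.
\end{proof}

\subsection{PARTIAL MINIMIZATION}

\begin{lemma}\label{lem:ift}
Let $\alpha>0$.
\begin{itemize}
\item[(a)] Let $G(x,v,\theta)$ be $C^1_s$ in $(x,v)$, take values in the space
of $v$, and satisfy $\ip{G_va}{a}\ge\alpha\|a\|^2$. Then $G(x,\cdot,\theta)$
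has a unique zero $u(x,\theta)$. The map $u$ is $C^1_s$, and
$u_x=-G_v^{-1}G_x$.
\item[(b)] Let $J(x,v,\theta)$ be regular in $(x,v)$, with $J_{vv}\ge\alpha I$.
Then $J(x,\cdot,\theta)$ has a unique minimizer $u(x,\theta)$, which is
$C^1_s$. The minimum $V(x,\theta)$ is regular, and at $v=u(x,\theta)$,
\begin{equation}\label{schur}
V_x=J_x,\qquad V_{xx}=J_{xx}-J_{xv}J_{vv}^{-1}J_{vx}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{ftc}, $G$ is $C$-Lipschitz and $\alpha$-strongly monotone in $v$.
Hence $v\mapsto v-\alpha C^{-2}G(x,v,\theta)$ is a contraction, and $u$ exists
and is unique. It is continuous, because monotonicity gives
\[
\alpha\|u(\bar x,\bar\theta)-u(x,\theta)\|
\le\|G(\bar x,u(x,\theta),\bar\theta)\| .
\]
Put $u^\ep=u(x+\ep y,\theta)$, and let $G^\ep_x,G^\ep_v$ be the averages of
$G_x,G_v$ over the segment from $(x,u^0)$ to $(x+\ep y,u^\ep)$. They converge
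strongly to $G_x,G_v$ as $\ep\to0$. By coercivity, $G_v^\ep$ has an inverse of
norm at most $1/\alpha$, and \eqref{ftc} gives
\[
(u^\ep-u^0)/\ep=-(G_v^\ep)^{-1}G_x^\ep\,y .
\]
The identity $A_k^{-1}-A^{-1}=A_k^{-1}(A-A_k)A^{-1}$ shows that strong
convergence passes to uniformly bounded inverses. So the quotient tends to
$-G_v^{-1}G_xy$, and this limit is continuous in $(x,\theta)$.

(b) Apply (a) to $G=J_v$. Since $J_v$ vanishes at $u$, the chain rule gives
$V_x=J_x(x,u,\theta)$. By (R1) this map is $C^1_s$, with the stated derivative.
\end{proof}

\section{STOCHASTIC CALCULUS}\label{sec:calc}

\subsection{PRELIMINARIES}

The individual noise $w$ and the common noise $b$ are the coordinate processes
on a product $\Omega_w\times\Omega_b$ of two $n$-dimensional Wiener spaces. Let
$\cK$ be the Hilbert space of progressively measurable, square integrable,
$\R^n$-valued processes on $[0,T]\times\Omega_w\times\Omega_b$. A control is an
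element of $\cK_S=L^2(S;\cK)$. Fix an $n\times n$ matrix $\sigma$ and a real
number $\beta$. The state associated with $X\in\cH_S$ and $v\in\cK_S$ is
\begin{equation}\label{state}
X(s)=X+\int_0^sv(r)\,dr+\sigma w(s)+\beta b(s).
\end{equation}
For fixed $b$, both $X(s)$ and $v(s)$ belong to $\cH=\cH_{S\times\Omega_w}$,
and $m(s)=\cL X(s)$ is the conditional law of the state given the common noise.
Lifts are always evaluated at $X(s)$ in this way, with $b$ fixed. We write
$\E_b$ for the integral over $b$. The symbols $\E$ and $\|\cdot\|_2$ denote the
expectation and the $L^2$ norm on $S\times\Omega_w\times\Omega_b$.

\subsection{ADMISSIBLE FUNCTIONS}

We call $\Psi:\cP_2\times[0,T]\to\R$ \emph{admissible} if its lift to some
atomless label space has the following properties.
\begin{itemize}
\item[(i)] $\Psi$ and its G\^ateaux gradient are continuous in $(X,t)$. The
gradient $D_X\Psi(X,t)$ is $\sigma(X)$-measurable, and is Lipschitz in $X$
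uniformly in $t$.
\item[(ii)] There are uniformly bounded self-adjoint operators $D_X^2\Psi(X,t)$
such that
\[
\frac{d^2}{d\ep^2}\Psi(X+\ep Y,t)\Big|_{\ep=0}=\ip{D_X^2\Psi(X,t)Y}{Y}.
\]
For fixed $Y$, this quantity is continuous along sequences $(X_k,t_k)\to(X,t)$
with $t_k\ge t$.
\end{itemize}
These properties then hold on every label space $S$. Indeed, if a real random
variable $\zeta$ generates $S$ and $\bar\zeta$ is a copy of it on the atomless
space, then $\varphi(\zeta)\mapsto\varphi(\bar\zeta)$ embeds $\cH_S$ linearly
and preserves laws. The gradient, being a function of $X$, does not change when
$S$ is enlarged.

Enlarge the label space by an independent factor carrying a standard Gaussian
vector $N$, and let $e^1,\dots,e^n$ be the canonical basis of $\R^n$. We set
\begin{equation}\label{A}
\cA\Psi(X,t)=\frac12\ip{D_X^2\Psi(X,t)(\sigma N)}{\sigma N}
+\frac{\beta^2}{2}\sum_{j=1}^n\ip{D_X^2\Psi(X,t)e^j}{e^j}.
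\end{equation}
By (ii), this function is bounded and depends on $X$ only through its law.

\subsection{EXPANSION OVER ONE TIME STEP}

\begin{lemma}\label{lem:step}
Let $\Psi$ be admissible, let $s,t\in[0,T)$, and let $\xi=X(s)$ be given by
\eqref{state}. As $\ep\downarrow0$,
\begin{multline*}
\E_b\big[\Psi(X(s+\ep),t+\ep)-\Psi(\xi,t+\ep)\big]\\
=\int_s^{s+\ep}\E\big[D_X\Psi(\xi,t+\ep)\cdot v(r)\big]\,dr
+\ep\,\E_b\,\cA\Psi(\xi,t)+o(\ep).
\end{multline*}
\end{lemma}

\begin{proof}
Write $\Psi_\ep=\Psi(\cdot,t+\ep)$ and $X(s+\ep)=\xi+\Delta+I$, where $\Delta$
is the increment of the noise and $I=\int_s^{s+\ep}v\,dr$. We have
$\|\Delta\|_2=O(\sqrt\ep)$ and, by the Cauchy--Schwarz inequality,
$\|I\|_2=o(\sqrt\ep)$. Since the gradient is Lipschitz,
\[
\E_b\big|\Psi_\ep(\xi+\Delta+I)-\Psi_\ep(\xi+\Delta)
-\ip{D_X\Psi_\ep(\xi)}{I}\big|
\le C\|I\|_2(\|\Delta\|_2+\|I\|_2)=o(\ep).
\]
Let $\gamma$ be the standard Gaussian measure on $\R^n$, and put
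$Y_y=\sigma N+\beta y$ for $y\in\R^n$. The increments of $w$ and $b$ are
independent of the past, and $\Psi_\ep$ depends only on laws. Therefore
\[
\E_b\Psi_\ep(\xi+\Delta)=\E_b\int\Psi_\ep(\xi+\sqrt\ep\,Y_y)\,d\gamma(y).
\]
The directions $Y_y$ do not depend on $\ep$. In Taylor's formula along them,
the first-order term has mean zero, because $N$ and $y$ are centered and
independent of $D_X\Psi_\ep(\xi)$. Thus
\[
\frac1\ep\,\E_b\big[\Psi_\ep(\xi+\Delta)-\Psi_\ep(\xi)\big]
=\E_b\int\!\!\int_0^1(1-r)
\ip{D_X^2\Psi_\ep(\xi+r\sqrt\ep\,Y_y)Y_y}{Y_y}\,dr\,d\gamma(y).
\]
By (ii) and dominated convergence, this tends to
$\frac12\E_b\int\ip{D_X^2\Psi(\xi,t)Y_y}{Y_y}\,d\gamma(y)$. The cross term is
odd in $y$, so the limit is $\E_b\,\cA\Psi(\xi,t)$.
\end{proof}

\section{CONTROL PROBLEM}\label{sec:control}

\subsection{SETTING OF THE PROBLEM}

The data are functions $l(x,v)$ and $h(x)$, with $x,v\in\R^n$, and functionals
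$F,F_T$ on $\cP_2$. On any label space we put
\[
L(X,v)=\int l(X,v)+F(X),\qquad\Phi(X)=\int h(X)+F_T(X).
\]
The data do not depend on time, so the problem on $[t,T]$ can be run on
$[0,\tau]$, where $\tau=T-t$. With the state \eqref{state}, define
\begin{gather}
J(X,v,t)=\E_b\Big[\int_0^\tau L(X(s),v(s))\,ds+\Phi(X(\tau))\Big]
+\frac\lambda2\,\E\int_\tau^T|v(s)|^2ds,\label{J}\\
V(X,t)=\inf_{v\in\cK_S}J(X,v,t),\label{V}
\end{gather}
where $\lambda>0$ is the constant in (A2) below. The first term of \eqref{J} is
the cost of \cite[Section 4.1]{BGY}. The second only forces an optimal control
to vanish after $\tau$, and does not change the value.

\subsection{ASSUMPTIONS}\label{sec:ass}

\begin{itemize}
\item[(A1)] $l$ and $h$ are $C^2$ with bounded second derivatives, and
$F,F_T\in\cC^2$.
\item[(A2)] There are $\lambda>0$ and $c_l',c_h',c',c_T'\ge0$ such that, for
all $y,a\in\R^n$ and on every label space,
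\begin{gather}
l_{xx}y\cdot y+2\,l_{xv}a\cdot y+l_{vv}a\cdot a\ge\lambda|a|^2-c_l'|y|^2,
\qquad h_{xx}\ge-c_h'I,\notag\\
D_X^2F\ge-c'I,\qquad D_X^2F_T\ge-c_T'I.\label{mono}
\end{gather}
\item[(A3)] $\alpha:=\lambda-T(c_T'+c_h')-\frac{T^2}{2}(c'+c_l')>0$.
\end{itemize}
These are the assumptions of \cite[Section 4.2 and (4.19)]{BGY}, without some
growth conditions that we do not need, and subject to the following remark.

\begin{remark}\label{rem:hyp}
In \cite[(4.15)--(4.16)]{BGY}, monotonicity is printed as the two pointwise
bounds $Df\ge-c'I$ and $k\ge-c'I$, and likewise for $F_T$. What is used there,
in the proof of convexity in Appendix A.2, is \eqref{mono}. With the pointwise
bounds alone the theorem fails. Take $n=T=1$, $\sigma=\beta=0$, $h=F=0$, and
\[
l=\tfrac34v^2,\qquad F_T(m)=-\tfrac12\int x^2dm+\cos\Big(\int x\,dm\Big).
\]
The pointwise bounds and (A3) hold with $\lambda=\frac32$, $c_T'=1$ and
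$c'=c_l'=c_h'=0$. Start from $\delta_x$. If $X(1)$ has conditional mean $y$ and
conditional variance $\varsigma^2$, the conditional cost is at least
$\frac34(y-x)^2-\frac12y^2+\cos y+\frac14\varsigma^2$, with equality for
constant controls. Hence
\[
V(\delta_x,0)=\tfrac34x^2+\min_y\big(\tfrac14y^2+\cos y-\tfrac32xy\big).
\]
The even function $\frac14y^2+\cos y$ has a strict local maximum at $0$, so it
has minimizers $\pm y_0$ with $y_0>0$. Then
$V(\delta_x,0)\le V(\delta_0,0)-\frac32y_0|x|+\frac34x^2$, which rules out
differentiability at $x=0$. The same happens for every $t<\frac14$.
\end{remark}

\subsection{DIFFERENTIABILITY AND CONVEXITY}

\begin{proposition}\label{prop:J}
Assume \textup{(A1)--(A3)}. Then $J$ is regular on $\cH_S\times\cK_S$, with
parameter $t\in[0,T]$, and $J_{vv}\ge\alpha I$. The bound on its Hessian does
not depend on $S$.
\end{proposition}

We prove this in Appendix \ref{appA}.

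\section{PROPERTIES OF THE VALUE FUNCTION}\label{sec:value}

\subsection{REGULARITY}

\begin{proposition}\label{prop:V}
Assume \textup{(A1)--(A3)}. There is a unique optimal control $u(X,t)$, and $u$
is $C^1_s$. The function $V$ is regular on $\cH_S$, with parameter $t$, and its
derivatives are given by \eqref{schur}. The value $V(X,t)$ depends only on
$(\cL X,t)$, whatever the label space, and $D_XV(X,t)$ is
$\sigma(X)$-measurable. In particular, $V$ is admissible.
\end{proposition}

\subsection{OPTIMALITY PRINCIPLE}

\begin{proposition}\label{prop:dpp}
Assume \textup{(A1)--(A3)}. For $0<\ep\le T-t$,
\begin{equation}\label{dpp}
V(X,t)=\min_{v\in\cK_S}\E_b\Big[\int_0^\ep L(X(s),v(s))\,ds
+V(X(\ep),t+\ep)\Big],
\end{equation}
and the minimum is attained at $u(X,t)$.
\end{proposition}

Both propositions are proved in Appendix \ref{appA}.

\section{BELLMAN EQUATION}\label{sec:bellman}

Let $H(x,p)=\min_v\{l(x,v)+p\cdot v\}$. By Lemma \ref{lem:ift}(b), $H$ is
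regular and the minimizer is the Lipschitz function $H_p(x,p)$. For admissible
$\Psi$, with $\cA$ as in \eqref{A}, put
\[
\cR\Psi(X,t)=\int_SH(X,D_X\Psi(X,t))+F(X)+\cA\Psi(X,t).
\]
The Bellman equation is
\begin{equation}\label{bellman}
\frac{\partial\Psi}{\partial t}(X,t)+\cR\Psi(X,t)=0,\qquad
\Psi(X,T)=\int_Sh(X)+F_T(X).
\end{equation}

\begin{theorem}\label{thm}
Assume \textup{(A1)--(A3)}. The value function is admissible, is continuously
differentiable in $t$, and solves \eqref{bellman} for all $X$ and $t$.
Conversely, let $\Psi$ be admissible, and suppose that for each $X$ it is
absolutely continuous in $t$ and solves \eqref{bellman} for a.e.\ $t$. Then
$\Psi=V$. Finally, the optimal control is given by the feedback
\begin{equation}\label{feedback}
u(s)=H_p\big(X(s),D_XV(X(s),t+s)\big),\qquad0\le s\le T-t.
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{appB}.

Uniqueness in \cite[Theorem 7.5]{BGY} is among functions that have the
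regularity established there for $V$ (Propositions 5.2, 5.3, 6.1 and 7.3 of
that paper). Such functions are admissible and Lipschitz in $t$, so they are
covered by Theorem \ref{thm}.

\begin{remark}
The time estimates of \cite[Proposition 5.3]{BGY} follow from the equation. Let
$d(X)=V(X,t)-V(X,t+\ep)=\int_t^{t+\ep}\cR V(X,r)\,dr$. Then
$|d(X)|\le C\ep(1+\|X\|^2)$. Since $\cA V$ is bounded and the other terms of
$\cR V$ have gradients of linear growth, we also have
$|d(X+Y)-d(X)|\le C\ep(1+\sqrt\ep\,\|X\|)$ when $\|Y\|=\sqrt\ep$. This increment
is within $C\ep$ of $\ip{D_Xd(X)}{Y}$, so
$\|D_Xd(X)\|\le C(\sqrt\ep+\ep\|X\|)$.
\end{remark}

\section{FUNCTIONAL DERIVATIVES OF $V(m,t)$}\label{sec:fd}

\begin{proposition}\label{prop:fd}
Assume \textup{(A1)--(A3)}. Then $V(\cdot,t)\in\cC^2$. With
$U=\frac{dV}{d\nu}$ and $K=DD_1\frac{d^2V}{d\nu^2}$, the functions $DU$, $D^2U$
and $K$ are continuous in all their variables, including $t$, and the last two
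are bounded.
\end{proposition}

We prove this in Appendix \ref{appC}. By \eqref{hess}, the Bellman equation can
then be written on the Wasserstein space:
\begin{multline*}
\frac{\partial V}{\partial t}(m,t)+F(m)
+\int\Big[H(x,DU)+\frac12\operatorname{tr}
\big((\sigma\sigma^*+\beta^2I)D^2U\big)\Big]dm(x)\\
+\frac{\beta^2}{2}\iint\operatorname{tr}K(x,x^1,m,t)\,dm(x)\,dm(x^1)=0 .
\end{multline*}

\section{THE MASTER EQUATION}\label{sec:master}

We now add the third-order assumptions of \cite[Section 8]{BGY}, for the
terminal costs as well as the running costs.
\begin{itemize}
\item[(A4)] $l$ and $h$ have bounded continuous third derivatives. For both $F$
and $F_T$, the functions $Df$ and $k$ have bounded continuous derivatives in
their space variables and bounded continuous gradients in $m$.
\end{itemize}

\begin{proposition}\label{prop:master}
Assume \textup{(A1)--(A4)}. For $Y\in L^4(S;\R^n)$, the function
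$X\mapsto\ip{D_X^2V(X,t)Y}{Y}$ has a G\^ateaux gradient of norm at most
$C\|Y\|_{L^4}^2$. In particular, this applies to each term of $\cA V$. For
every $X$, the map $t\mapsto D_XV(X,t)$ is Lipschitz, equals $D_X\Phi(X)$ at
$t=T$, and satisfies for a.e.\ $t$
\begin{equation}\label{master}
\frac{\partial}{\partial t}D_XV+H_x(X,D_XV)+D_X^2V\,H_p(X,D_XV)
+D_XF+D_X\cA V=0 .
\end{equation}
\end{proposition}

The proof is given in Appendix \ref{appD}. This recovers
\cite[Proposition 8.1 and (8.1)]{BGY}. We do not carry out the further expansion
of $D_X\cA V$ into third-order functional derivatives.

\appendix

\section{PROOFS FROM SECTIONS \ref{sec:control} AND \ref{sec:value}}
\label{appA}

For a direction $(Y,a)\in\cH_S\times\cK_S$, we write $Y(s)=Y+\int_0^sa\,dr$.

\subsection{PROOF OF PROPOSITION \ref{prop:J}}

The functions $L$ and $\Phi$ are regular, by Lemma \ref{lem:lift} and (R2). The
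maps
\[
(X,v)\mapsto(X(\cdot),v(\cdot))\in L^2([0,T]\times\Omega_b;\cH^2),\qquad
(X,v)\mapsto X(\tau)\in L^2(\Omega_b;\cH)
\]
are continuous and affine. The linear and constant parts of the second are
continuous in norm with respect to $\tau$. So (R1) and (R2) show that $J$ is
regular, with a Hessian bound that depends only on the data. The factors
$\mathbf 1_{s<\tau}$ and $\mathbf 1_{s>\tau}$ do not affect the dominated
convergence argument for (R2), since they converge a.e.\ when $\tau$ converges.

In a direction $(0,a)$ we have $\|Y(s)\|_2^2\le s\|a\|^2$. Hence (A2) gives
\[
\ip{J_{vv}a}{a}\ge\lambda\|a\|^2-(c'+c_l')\int_0^\tau\|Y(s)\|_2^2\,ds
-(c_T'+c_h')\|Y(\tau)\|_2^2\ge\alpha\|a\|^2 .
\]

\subsection{PROOF OF PROPOSITION \ref{prop:V}}

The existence and regularity statements are Lemma \ref{lem:ift}(b). For the
rest, let $f,f_T$ be the gradients of $F,F_T$. The gradient of $J$ is given by
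\begin{multline}\label{gradJ}
\ip{J'}{(Y,a)}=\E\Big[\int_0^\tau\big((l_x+f)\cdot Y(s)+l_v\cdot a(s)\big)ds\\
+(h_x+f_T)\cdot Y(\tau)+\lambda\int_\tau^Tv\cdot a\,ds\Big],
\end{multline}
where the coefficients are evaluated along $X(\cdot)$, $v(\cdot)$ and
$m(\cdot)$.

Let $\varphi$ be the optimal control for the label space $(\R^n,\cL X)$, with
the identity as initial condition. On $S$, the control $v=\varphi(X)$ has the
same cost as $\varphi$, and $J_v(X,v,t)$ is orthogonal to all
$\sigma(X)$-measurable elements of $L^2(S;\cK)$. The coefficients in
\eqref{gradJ} depend on the label only through $X$, so $J_X$ and $J_v$ are
themselves $\sigma(X)$-measurable. Thus $J_v=0$ and $u(X,t)=\varphi(X)$. It
follows that $V(X,t)$ depends only on $(\cL X,t)$ and that $D_XV=J_X$ is
$\sigma(X)$-measurable.

\subsection{PROOF OF PROPOSITION \ref{prop:dpp}}

We may restrict attention to controls that vanish after $\tau$. Split each
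Wiener path into its restriction to $[0,\ep]$ and its later increments. Let $S'$
be the product of $S$ with the first part of $w$. When the first part $b'$ of
$b$ is fixed, $X(\ep)$ belongs to $\cH_{S'}$, and $v(\ep+\cdot)$ is a control in
$\cK_{S'}$ for the increments. By Fubini's theorem,
\[
J(X,v,t)=\E_b\Big[\int_0^\ep L(X(s),v(s))\,ds
+J\big(X(\ep),v(\ep+\cdot),t+\ep\big)\Big].
\]
The last term is at least $V(X(\ep),t+\ep)$. Any control on $[0,\ep]$ can be
continued so that equality holds, by taking $v(\ep+\cdot)=u(X(\ep),t+\ep)$. This
choice is measurable and square integrable in $b'$ because $u(\cdot,t+\ep)$ is
Lipschitz. So the expectation in \eqref{dpp} is at least $V(X,t)$ for every
$v$, and at most $J(X,u,t)=V(X,t)$ for $v=u(X,t)$.

\section{PROOF OF THEOREM \ref{thm}}\label{appB}

We use the elementary fact that a continuous function whose lower right Dini
derivative is everywhere nonnegative is nondecreasing. In particular, a
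continuous function with a continuous right derivative is $C^1$.

\subsection{THE COST OF ONE STEP}

Let $\Psi$ be admissible, let $v$ be a control, and let $0\le s<\tau=T-t$. Put
$\xi=X(s)$, $t'=t+s$, $p_\ep=D_X\Psi(\xi,t'+\ep)$, and
\[
\Lambda(\ep)=\E_b\Big[\int_s^{s+\ep}L(X(r),v(r))\,dr
+\Psi(X(s+\ep),t'+\ep)-\Psi(\xi,t'+\ep)\Big].
\]
On $[s,s+\ep]$ we have $\|X(r)-\xi\|_2=O(\sqrt\ep)$. Replacing $X(r)$ by $\xi$
in $L$ therefore produces an error
$O(\sqrt\ep)\int_s^{s+\ep}(1+\|v(r)\|_2)\,dr=o(\ep)$. By Lemma \ref{lem:step},
\[
\Lambda(\ep)=\int_s^{s+\ep}\E\big[l(\xi,v(r))+p_\ep\cdot v(r)\big]dr
+\ep\,\E_b\big[F(\xi)+\cA\Psi(\xi,t')\big]+o(\ep).
\]
The integrand is at least $\E H(\xi,p_\ep)$, and $p_\ep\to p_0$ in $L^2$. Hence
\begin{align}
\liminf_{\ep\downarrow0}\Lambda(\ep)/\ep&\ge\E_b\,\cR\Psi(\xi,t')
&&\text{for every }v,\label{ineq}\\
\lim_{\ep\downarrow0}\Lambda(\ep)/\ep&=\E_b\,\cR\Psi(\xi,t')
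&&\text{if }v(r)\to H_p(\xi,p_0)\text{ in }L^2\text{ as }r\downarrow s.
\label{eq}
\end{align}

\subsection{EXISTENCE}

Take $\Psi=V$ and $s=0$. Proposition \ref{prop:dpp} says that
$V(X,t)-V(X,t+\ep)\le\Lambda(\ep)$ for every control, with equality for the
optimal one. Apply \eqref{ineq} to the optimal control, and \eqref{eq} to the
control $H_p(X,D_XV(X,t))$, which is constant in time. We obtain
\[
\lim_{\ep\downarrow0}\frac{V(X,t)-V(X,t+\ep)}{\ep}=\cR V(X,t).
\]
Both $V$ and $\cR V$ are continuous in $(X,t)$, by Proposition \ref{prop:V}. So
$V$ is $C^1$ in $t$ and satisfies the equation everywhere. The terminal
condition is \eqref{V} with $\tau=0$.

\subsection{UNIQUENESS AND FEEDBACK}

Let $\Psi$ be as in the theorem. For a control $v$, consider the continuous
function
\[
g(s)=\E_b\Big[\int_0^sL(X(r),v(r))\,dr+\Psi(X(s),t+s)\Big],
\qquad0\le s\le\tau.
\]
The equation for $\Psi$, integrated in time at the point $\xi$, gives
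\[
g(s+\ep)-g(s)=\Lambda(\ep)-\E_b\int_{t'}^{t'+\ep}\cR\Psi(\xi,r)\,dr
=\Lambda(\ep)-\ep\,\E_b\,\cR\Psi(\xi,t')+o(\ep),
\]
since $\cR\Psi(\xi,\cdot)$ is right-continuous and bounded by $C(1+\|\xi\|^2)$.
By \eqref{ineq}, $g$ is nondecreasing. Thus
$\Psi(X,t)=g(0)\le g(\tau)\le J(X,v,t)$, and so $\Psi\le V$.

Next, solve \eqref{state} on $[0,\tau]$ with
$v(s)=H_p\big(X(s),D_X\Psi(X(s),t+s)\big)$. By (i), this drift is Lipschitz in
$X(s)$ for the norm $\|\cdot\|_2$, is continuous in $s$, and preserves
adaptedness. Picard iteration gives an adapted solution for which $X(\cdot)$ and
$v(\cdot)$ are continuous in $L^2$. Extend $v$ by zero after $\tau$. Now
\eqref{eq} applies at every $s$, so $g$ is constant and
$\Psi(X,t)=J(X,v,t)\ge V(X,t)$. Hence $\Psi=V$ and $v$ is the optimal control.
Taking $V$ for $\Psi$ gives \eqref{feedback}.\qed

\section{PROOF OF PROPOSITION \ref{prop:fd}}\label{appC}

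We need a converse to \eqref{liftgrad}. Results of this kind are well known;
see \cite[Section 5.4]{CD}.

\begin{lemma}\label{lem:conv}
Let $g$ be continuous on $\cP_2$. Suppose that its lifts have the G\^ateaux
gradient $f(\cL X,X)$, where $f$ is continuous and bounded by
$C(1+|x|+W_2(m,\delta_0))$. Then $g$ has gradient $f$.
\end{lemma}

\begin{proof}
Let $(X_r)_{0\le r\le1}$ be a polygonal path in $\cH_S$ with $\cL X_0=m$ and
$\cL X_1=m'$. Follow this path on an independent event of probability $\ep$,
and stay at $X_0$ otherwise. This gives
\[
\frac{g(m_\ep)-g(m)}{\ep}
=\int_0^1\ip{f\big((1-\ep)m+\ep\cL X_r,X_r\big)}{\dot X_r}\,dr
\longrightarrow\int_0^1\ip{f(m,X_r)}{\dot X_r}\,dr .
\]
The left side does not depend on the path. By inserting a deterministic closed
polygon, we see that $f(m,\cdot)$ has zero circulation. It is therefore the
gradient of $\psi(m,x)=\int_0^1f(m,rx)\cdot x\,dr$, and the limit equals
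$\int\psi(m,\cdot)\,d(m'-m)$. Applying this at $m_\theta$ shows that
$\theta\mapsto g(m_\theta)$ has the continuous right derivative
$\int\psi(m_\theta,\cdot)\,d(m'-m)$. This proves \eqref{flat}.
\end{proof}

\subsection{A SINGLE AGENT}

As in \cite{BLPR,BGY}, we follow one agent in the field created by the
population. Let $E=\R^n\times\cK$, so that $\cH_S\times\cK_S=L^2(S;E)$. We omit
the parameter $t$. For $z,\eta\in E$ and $Z\in L^2(S;E)$, define
$\ip{G(z,Z)}{\eta}$ by the right side of \eqref{gradJ}, with $z$ and $\eta$ in
place of $(X,v)$ and $(Y,a)$, but with the laws $m(\cdot)$ generated by $Z$.
Then
\[
J'(Z)(\iota)=G(Z(\iota),Z),\qquad\iota\in S.
\]
By Lemma \ref{lem:lift} and the proof of Proposition \ref{prop:J}, $G$ is
$C^1_s$. The operator $G_z$ is self-adjoint, and
$G_Z(z,Z)\widetilde Y=\int_SB(z,Z(\iota))\widetilde Y(\iota)\,d\iota$, where
\begin{multline*}
\ip{B(z,z^1)\eta^1}{\eta}
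=\E\Big[\int_0^\tau k(m(s),x(s),x^1(s))\,\eta^1(s)\cdot\eta(s)\,ds\\
+k_T(m(\tau),x(\tau),x^1(\tau))\,\eta^1(\tau)\cdot\eta(\tau)\Big].
\end{multline*}
Here $k,k_T$ are the kernels of $F,F_T$, the processes $x(\cdot),x^1(\cdot)$
are the states of $z,z^1$, and $\eta(\cdot),\eta^1(\cdot)$ are formed like
$Y(\cdot)$. Processes with superscript $1$ use the same $b$ and an independent
copy of $w$. The operator $B$ is uniformly bounded, and is strongly continuous
in $(z,z^1,Z,t)$ by dominated convergence.

Test \eqref{mono} on a function of $X$ multiplied by an independent random
sign. The kernel term of \eqref{hess} drops out, so $Df(m,\cdot)\ge-c'I$ on the
support of $m$. Measures of full support are dense, so this holds everywhere,
and likewise $Df_T\ge-c_T'I$. The convexity estimate of Appendix \ref{appA} now
shows that $\ip{G_z(0,a)}{(0,a)}\ge\alpha\|a\|^2$.

Take $Z=Z(X)=(X,u(X,t))$, and apply Lemma \ref{lem:ift}(a) to the
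$\cK$-component of $G$. We obtain $C^1_s$ maps $z=z(x,X)\in E$, with first
component $x$, and $P(x,X)\in\R^n$, such that
\begin{equation}\label{P}
G(z,Z)=(P,0).
\end{equation}
They depend on $X$ only through the optimal flow $m(\cdot)$, hence only through
$\cL X$. Since $J_v(Z)=0$, uniqueness gives $Z(\iota)=z(X(\iota),X)$, and so
$D_XV(X)=P(X(\cdot),X)$.

\subsection{THE KERNEL}

Put $\Gamma(x)=z_x(x,X)$. Differentiating \eqref{P} in $x$ gives
$G_z\Gamma=(P_x,0)$. By self-adjointness, $\Gamma^*G_z$ vanishes on
$\{0\}\times\cK$. Differentiating \eqref{P} in $X$ and applying $\Gamma^*$, we
get
\[
P_X(x,X)Y=\Gamma(x)^*\,G_Z(z,Z)\,Z_XY .
\]
Let $M(Y,a)=(0,J_{vv}^{-1}a)$. The formula $u_X=-J_{vv}^{-1}J_{vX}$ can be
written
\begin{equation}\label{ZX}
Z_XY=\widetilde Y-MJ''\widetilde Y
\quad\text{for any $\widetilde Y\in L^2(S;E)$ with first component $Y$.}
\end{equation}
Choose $\widetilde Y(\iota)=\Gamma(X(\iota))Y(\iota)$. In
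$J''\widetilde Y=G_z\widetilde Y+G_Z\widetilde Y$, the first term has no
$\cK$-component, so $M$ annihilates it. Therefore
$P_X(x,X)Y=\int_SK(x,X(\iota))Y(\iota)\,d\iota$, where, with $z^1=z(x^1,X)$,
\[
K(x,x^1)=\Gamma(x)^*\big[B(z,z^1)-G_Z(z,Z)\,M\,B(Z(\cdot),z^1)\big]\Gamma(x^1).
\]
All factors are uniformly bounded and strongly continuous, so the matrix $K$ is
bounded and continuous in $(x,x^1,X,t)$. The self-adjoint operator $J_{vv}$
preserves the $\sigma(X)$-measurable controls, and hence so does its inverse.
Thus $K$ can be computed on the label space $(\R^n,\cL X)$, and depends on $X$
only through its law.

A convergent sequence in $\cP_2$ is the sequence of laws of a convergent
sequence in $L^2$, by Skorokhod's theorem. So $P$, $P_x$ and $K$ are jointly
continuous when $X$ is replaced by its law. Lemma \ref{lem:conv}, applied to
$V$ and to the components of $P(x,\cdot)$, now gives the proposition, with
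$DU=P$.\qed

\section{PROOF OF PROPOSITION \ref{prop:master}}\label{appD}

Fix $t$, $X$ and $Y\in L^4$, and put $\widetilde Y=Z_X(X)Y=(Y,a)$. By
Proposition \ref{prop:fd}, the feedback \eqref{feedback} is a Lipschitz function
of $(X(s),m(s))$. So the difference $\delta(s)$ of two optimal states satisfies
$|\dot\delta|\le C(|\delta|+\|\delta\|_{\cH})$. Apply Gronwall's lemma first to
$\|\delta\|_{\cH}$, for fixed $b$, and then to $|\delta|$. Passing to the limit
in difference quotients gives
\begin{equation}\label{L4}
|Y(s)|+|a(s)|\le C(|Y|+\|Y\|)\quad\text{a.e.}
\end{equation}

Let $\bar X$ be another initial condition, and write $J''(\bar X)$ for the
Hessian of $J$ at $Z(\bar X)$. By \eqref{hess}, the bilinear form
$\ip{J''(\bar X)\widetilde Y}{\widetilde Y'}$ is a finite sum of terms
$\int c(\bar X)\,\zeta\zeta'\,d\rho$. Here $\rho$ is the product measure on
$[0,T]\times\Omega_b\times(S\times\Omega_w)^2$, without the time factor for
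terminal terms. The function $\zeta$ is a coordinate of $Y(\cdot)$ or $a$ on one
of the two copies, and $\zeta'$ is obtained in the same way from
$\widetilde Y'$. The coefficient $c$ is a second derivative of the costs along
the optimal trajectory. It is uniformly bounded, and by (A4), (R1) and (R2) the
map $\bar X\mapsto c(\bar X)\in L^2(\rho)$ is $C^1_s$.

By \eqref{L4}, $\|\zeta\|_{L^4}\le C\|Y\|_{L^4}$. Hence
$q(\bar X)=\ip{J''(\bar X)\widetilde Y}{\widetilde Y}$ has a G\^ateaux gradient
of norm at most $C\|Y\|_{L^4}^2$. Moreover, with $\hat c=c(\bar X)-c(X)$,
\begin{equation}\label{small}
\|(J''(\bar X)-J''(X))\widetilde Y\|^2
\le C\sum\int\hat c^{\,2}\zeta^2d\rho
\le C\sum\|\hat c\|_{L^2}\|\hat c\,\zeta^2\|_{L^2}=o(\|\bar X-X\|),
\end{equation}
because $\|\hat c\|_{L^2}\le C\|\bar X-X\|$ and the last factor tends to zero by
dominated convergence. From \eqref{schur} and \eqref{ZX} at $\bar X$,
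\[
\ip{D_X^2V(\bar X,t)Y}{Y}
=q(\bar X)-\ip{M(\bar X)J''(\bar X)\widetilde Y}{J''(\bar X)\widetilde Y}.
\]
The last term involves only the $\cK_S$-component of $J''(\bar X)\widetilde Y$,
which vanishes at $\bar X=X$. By \eqref{small}, that term is
$o(\|\bar X-X\|)$. So the left side has the same gradient at $X$ as $q$, which
proves the first assertion.

It follows that $\cR V(\cdot,t)$ is G\^ateaux differentiable. Its gradient is
the sum of the last four terms of \eqref{master}, and is bounded by
$C(1+\|X\|)$. This gradient is measurable in $t$, as a weak limit of continuous
difference quotients in a separable space. We may therefore differentiate
$V(X,t)=\Phi(X)+\int_t^T\cR V(X,r)\,dr$ under the integral sign:
\[
D_XV(X,t)=D_X\Phi(X)+\int_t^TD_X\cR V(X,r)\,dr .
\]
The remaining assertions follow from Lebesgue's differentiation theorem.\qed

\end{document}
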